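# Sharp Rigidity of Gaussian Measures under Entropy-Regularized 2-Wasserstein Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropy-regularized optimal transport provides three ways of averaging probability measures: the entropic interpolation, the entropic barycenter and the Sinkhorn barycenter. All three have been studied in detail for Gaussian inputs. In this work, we ask the converse question: can an average be Gaussian, or nearly so, when its inputs are not? We show that, in contrast to the unregularized case, a non-degenerate Gaussian average of finitely many measures forces every input to be Gaussian. Our main result quantifies this. At regularization $\epsilon$, if an interpolant or a Sinkhorn barycenter lies within 2-Wasserstein distance $\delta$ of a Gaussian, then its non-degenerate inputs lie within $C/\sqrt{\epsilon\log(1/\delta)}$ of Gaussians. This rate is optimal in $\epsilon$ and $\delta$ jointly. The entropic barycenter, on the other hand, obeys a bound that is polynomial in $\delta$. Finally, we show that rigidity fails for countably infinite populations.

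## 1 Introduction

*Optimal transport* (OT) [24] equips probability measures with a geometry, and hence with geodesics and *barycenters* [1]. In applications, the transport problem is usually relaxed with an entropy term of magnitude $\epsilon>0$ [7]. Geodesics are then replaced by *entropic interpolations*, the time marginals of Schrödinger bridges [14]. Barycenters are taken with respect to either the regularized cost or its debiased version, the *Sinkhorn divergence* [10].

Gaussians are the main family on which these objects can be computed. Mallasto, Gerolin and Minh [16] give the entropic interpolation between Gaussians in closed form. They also derive fixed-point equations for both barycenters, with the candidates restricted to Gaussians. Janati et al. [11, 12] show that the Sinkhorn barycenter of Gaussians remains Gaussian when sub-Gaussian candidates are allowed. Later work treats Hilbert spaces [18] and the induced Riemannian geometry [5].

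These results pass from Gaussian inputs to a Gaussian average. In the present work, we go in the opposite direction and ask what a Gaussian average reveals about its inputs. Without regularization, it reveals very little. The increasing maps $x\mapsto x\pm\frac12\sin x$ push $\mathcal N(0,1)$ to two non-Gaussian measures whose 2-Wasserstein midpoint is $\mathcal N(0,1)$. We show that any $\epsilon>0$ rules out such examples, and we determine how this rigidity fades as $\epsilon\to0$. Suppose that an interpolant or a Sinkhorn barycenter is $\delta$-close to a Gaussian. Then the largest possible distance from a non-degenerate input to the Gaussians is of order
$$\frac1{\sqrt{\epsilon\log(1/\delta)}} .$$
So inputs at distance $d$ from the Gaussians can have an average as close as $\exp(-\Theta(1/(\epsilon d^2)))$ to a Gaussian, and no closer. For the entropic barycenter, the logarithm can be replaced with a power of $1/\delta$. Debiasing therefore costs an exponential amount of stability. We assume no densities, and no moments beyond the second.

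We are not aware of earlier work on this question. The closest results belong to the arithmetic of probability laws. *Cramér's theorem* [6] says that the convolution factors of a Gaussian are Gaussian, and Linnik and Zinger extended it to finite products of positive powers of characteristic functions (see [15]). Once the averages are expressed through Laplace transforms, our qualitative statement can also be deduced from these theorems. The rate $(\log(1/\delta))^{-1/2}$ in Cramér's theorem is due to Sapogov [21], its sharpness to Maloshevskii [17], and versions in information distances to Bobkov, Chistyakov and Götze [4].

These stability results do not cover our setting, for three reasons. The optimality condition of a barycenter is an equality only on its support, which may be finite. The weights enter as non-integer exponents, so the relevant product is not an entire function. Lastly, the estimates must be uniform in $\epsilon$. We handle all three by locating the complex zeros of the Laplace transforms with Turán's power sum method.

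The rest of the work is organized in the following way. Section 2 collects the background. Section 3 gives a common description of the three averages and proves rigidity. Section 4 contains the stability theorem. In Section 5, explicit examples show that the logarithmic rate is attained and that the population must be finite. Two auxiliary proofs are deferred to the appendices.

## 2 Background

All probability measures belong to $\mathcal P_2(\mathbb R^n)$, the set of those with finite second moment. We write
$$d_{\mathcal N}(\mu)=\inf\{W_2(\mu,\Gamma):\ \Gamma\text{ Gaussian, possibly degenerate}\}.$$

**Entropic relaxation.** For $\epsilon>0$, let
$$\mathrm{OT}^\epsilon(\mu,\nu)=\min_\gamma\left\{\mathbb E_\gamma|x-y|^2+\epsilon D_{\rm KL}(\gamma\|\mu\otimes\nu)\right\},$$
where $\gamma$ ranges over the couplings of $\mu$ and $\nu$. We use the following standard facts [20]. A coupling is the unique minimizer, called the *entropic plan*, if and only if
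$$\gamma=e^{(f(x)+g(y)-|x-y|^2)/\epsilon}\,\mu\otimes\nu$$
for some measurable real functions $f,g$. These are integrable, they are unique up to adding opposite constants, and $\mathrm{OT}^\epsilon(\mu,\nu)=\mathbb E_\mu f+\mathbb E_\nu g$. For all integrable $\tilde f,\tilde g$,
$$\mathrm{OT}^\epsilon(\mu,\nu)\ge\mathbb E_\mu\tilde f+\mathbb E_\nu\tilde g-\epsilon\left(\mathbb E_{\mu\otimes\nu}\,e^{(\tilde f(x)+\tilde g(y)-|x-y|^2)/\epsilon}-1\right).\tag{1}$$
We always define $f$ on all of $\mathbb R^n$ by $f(x)=-\epsilon\log\int e^{(g(y)-|x-y|^2)/\epsilon}d\nu(y)\in[-\infty,\infty)$.

**Sinkhorn divergence.** This is
$$S^\epsilon(\mu,\nu)=\mathrm{OT}^\epsilon(\mu,\nu)-\tfrac12\mathrm{OT}^\epsilon(\mu,\mu)-\tfrac12\mathrm{OT}^\epsilon(\nu,\nu).$$
For the pair $(\mu,\mu)$ we may take $f=g=f_\mu$. Put $b_\mu=e^{-f_\mu/\epsilon}$ and $\alpha_\mu=e^{f_\mu/\epsilon}\mu$.

The form $\langle\alpha,\alpha'\rangle=\iint e^{-|x-y|^2/\epsilon}d\alpha\,d\alpha'$ is the $L^2$ inner product of Gaussian convolutions of $\alpha$ and $\alpha'$. Both $\alpha_\mu$ and the Dirac masses $\delta_x$ are unit vectors, and $b_\mu(x)=\langle\alpha_\mu,\delta_x\rangle$. Hence $b_\mu$ is continuous with values in $(0,1]$. As in [10, 11], inserting $(f_\mu,f_\nu)$ in (1) gives
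$$\|b_\mu-b_\nu\|_\infty^2\le\|\alpha_\mu-\alpha_\nu\|^2\le\tfrac2\epsilon S^\epsilon(\mu,\nu),\tag{2}$$
and Jensen's inequality gives
$$\mathbb E_\mu[f_\mu-f_\nu]\le\epsilon\log\langle\alpha_\mu,\alpha_\nu\rangle<0\qquad\text{for }\mu\ne\nu.\tag{3}$$

For $G=\mathcal N(0,K)$ with $K\succ0$, write $M_K=I+(I+16K^2/\epsilon^2)^{1/2}$. Then [16, Thm. 2] gives
$$b_G(x)=\det(M_K/2)^{-1/4}e^{-x^TA_Kx},\qquad A_K=\tfrac1\epsilon I-\tfrac14K^{-1}(M_K-2I).\tag{4}$$
Note that $0\preceq A_K\preceq\frac14K^{-1}$.

**Interpolants and barycenters.** Fix inputs $\mu_1,\dots,\mu_N$ and weights $\lambda_i>0$ summing to one. We consider *averages* $\rho$ of three types.

- **(Int)** Here $N=2$, and $\rho$ is the law of $\lambda_1Y_1+\lambda_2Y_2+\sqrt{\epsilon\lambda_1\lambda_2/2}\,Z$. The pair $(Y_1,Y_2)$ follows the entropic plan of $(\mu_1,\mu_2)$, and $Z\sim\mathcal N(0,I)$ is independent of it. This is the entropic interpolant at time $t=\lambda_2$.
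- **(Sin)** $\rho$ minimizes $\sum_i\lambda_iS^\epsilon(\cdot,\mu_i)$ over $\mathcal P_2(\mathbb R^n)$.
- **(Ent)** $\rho$ minimizes $\sum_i\lambda_i\mathrm{OT}^\epsilon(\cdot,\mu_i)$ over $\mathcal P_2(\mathbb R^n)$.

**Classical inequalities.** We write $h_k$ for the homogeneous part of degree $k$ in the Taylor series of $h$ at $0$.

*Carathéodory.* If $h$ is holomorphic on the ball $|z|<R$ in $\mathbb C^n$, with $h(0)=0$ and $\operatorname{Re}h\le M$, then $|h_k(z)|\le2M(|z|/R)^k$.

*Markov–Kellogg [13] and Bernstein.* Let $P$ be a real polynomial of degree at most $D$, with $|P|\le1$ on the real ball $|x|\le r$. Then $|\nabla P|\le D^2/r$ on that ball, and $|P(z)|\le3^D$ for complex $|z|\le r/2$. The second bound follows by applying Bernstein's inequality $|p(i)|\le(1+\sqrt2)^D\max_{[-1,1]}|p|$ to $p(s)=P(\operatorname{Re}z+s\operatorname{Im}z)$.

*Turán's second main theorem* [22], [19, Ch. 5]. Let $1=|z_1|\ge\dots\ge|z_J|$, let $a_j\in\mathbb C$, and let $k_0\ge0$ be an integer. Then
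$$\max_{k_0<k\le k_0+J}\Big|\sum_{j=1}^Ja_jz_j^k\Big|\ge\Big(\frac J{8e(k_0+J)}\Big)^J\min_{j\le J}|a_1+\dots+a_j|.\tag{5}$$

*Transport inequalities* [24, Thm. 6.15], [23]. We have
$$W_2^2(\mu,\nu)\le2\int|y|^2\,d|\mu-\nu|,\qquad W_2^2(\mu,\mathcal N(0,I))\le2D_{\rm KL}(\mu\|\mathcal N(0,I)).\tag{6}$$

## 3 Gaussian Interpolants and Barycenters

We first bring the three averages into a common form. For $\tau>0$, a *$\tau$-potential* is a function
$$\varphi=\tau\log L,\qquad L(x)=\int e^{x\cdot y/\tau}\,m(dy),$$
where $m$ is a non-zero positive measure and $L$ is finite on $\mathbb R^n$. Then $\varphi$ is convex, $L$ extends to an entire function on $\mathbb C^n$, and $|L(z)|\le L(\operatorname{Re}z)$.

The *kernel* of $\varphi$ is $P_x(dy)=e^{(x\cdot y-\varphi(x))/\tau}m(dy)$. It is a probability measure with mean $\nabla\varphi(x)$ and covariance $\tau\nabla^2\varphi(x)$, and it is unchanged when a constant is added to $\varphi$. We write $\rho P=\int P_x\,d\rho(x)$.

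When $\tau=\epsilon/2$, the measure $\rho(dx)P_x(dy)$ has the product form of Section 2. It is therefore the entropic plan of $(\rho,\rho P)$, with
$$f(x)=|x|^2-2\varphi(x).\tag{7}$$

To each type of average we attach parameters $\tau,\tau_i$ and a function $b$.

| Type | $\tau$ | $\tau_i$ | $b$ |
|---|---|---|---|
| (Int) | $\epsilon\lambda_1\lambda_2/2$ | $\tau/\lambda_i$ | $(2\pi\tau)^{n/2}\times$ the density of $\rho$ |
| (Sin) | $\epsilon/2$ | $\epsilon/2$ | $b_\rho$ |
| (Ent) | $\epsilon/2$ | $\epsilon/2$ | $1$ |

For an average of any type, $b$ is continuous and $0<b\le1$.

**Proposition 1.** *A measure $\rho$ is an average of $\mu_1,\dots,\mu_N$ of a given type if and only if there are $\tau_i$-potentials $\varphi_i$, with kernels $P^i$, such that $\mu_i=\rho P^i$ and*
$$\sum_i\lambda_i\varphi_i(x)\le\tfrac12|x|^2+\tau\log b(x)\quad\text{for all }x,\text{ with equality on }\operatorname{supp}\rho.\tag{8}$$
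*In type (Sin), such a $\rho$ is the only minimizer.*

*Proof.* **Type (Int).** Write the entropic plan as $e^{-|y_1-y_2|^2/\epsilon}\alpha_1(dy_1)\alpha_2(dy_2)$, and put $m_i=e^{-|y|^2/2\tau_i}\alpha_i$. We have the identity
$$\frac{|y_1-y_2|^2}\epsilon+\frac{|x-\lambda_1y_1-\lambda_2y_2|^2}{2\tau}=\sum_{i=1}^2\frac{|x-y_i|^2}{2\tau_i}.$$
So the joint law of the interpolating point and $(Y_1,Y_2)$ is
$$(2\pi\tau)^{-n/2}e^{-|x|^2/2\tau}\,dx\ \prod_{i=1}^2e^{x\cdot y_i/\tau_i}m_i(dy_i).$$
Hence $b=e^{-|x|^2/2\tau}L_1L_2$ everywhere. Both $L_i$ are thus finite, $\mu_i=\rho P^i$, and (8) holds with equality.

Conversely, (8) forces $b>0$, so it is an equality everywhere. Then $\rho(dx)P^1_x(dy_1)P^2_x(dy_2)$ equals the last display. Reading the identity backwards shows that $(Y_1,Y_2)$ follows an entropic plan with interpolant $\rho$.

**Types (Sin) and (Ent).** Let $f_i,g_i$ belong to the pair $(\rho,\mu_i)$. In Appendix A we show that, if $\rho$ is a minimizer, then
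$$\sum_i\lambda_if_i(x)+\epsilon\log b(x)\ \ge\ \mathbb E_\rho\Big[\sum_i\lambda_if_i+\epsilon\log b\Big]\quad\text{for every }x.\tag{9}$$
In particular, each $f_i$ is finite, so (7) defines an $\frac\epsilon2$-potential $\varphi_i$ with $\mu_i=\rho P^i$. Equality in (9) holds $\rho$-almost everywhere, and by continuity on $\operatorname{supp}\rho$. After adding a constant to $\varphi_1$, this is (8).

Conversely, assume (8). Each $\varphi_i$ is bounded below by an affine function, so by (8) it has at most quadratic growth. For any candidate $\mu$, (1) and (3) give
$$\mathrm{OT}^\epsilon(\mu,\mu_i)-\mathrm{OT}^\epsilon(\rho,\mu_i)\ge\int f_i\,d(\mu-\rho),\qquad\tfrac12\mathrm{OT}^\epsilon(\mu,\mu)-\tfrac12\mathrm{OT}^\epsilon(\rho,\rho)\le\int f_\rho\,d(\mu-\rho).$$
The second inequality is strict for $\mu\ne\rho$. So the objective at $\mu$ exceeds that at $\rho$ by at least $\int(\sum_i\lambda_if_i+\epsilon\log b)\,d(\mu-\rho)$, which is non-negative by (8). ∎

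**Normalization.** Translate all measures so that $0\in\operatorname{supp}\rho$, and put
$$\psi_i(x)=\varphi_i(x)-\varphi_i(0)-\nabla\varphi_i(0)\cdot x\ \ge0.$$
This is again a $\tau_i$-potential, and its kernel is a translate of that of $\varphi_i$. In the rest of this section and in Section 4, $L_i$ and $P^i$ refer to $\psi_i$. Thus $L_i(0)=1$, and $\rho P^i$ is a translate of $\mu_i$. Applying (8) at $x$, $-x$ and $0$ gives
$$\sum_i\lambda_i\psi_i(x)\le\sum_i\lambda_i\big(\psi_i(x)+\psi_i(-x)\big)\le|x|^2+\tau\log\frac{b(x)b(-x)}{b(0)^2}\le|x|^2-2\tau\log b(0).\tag{10}$$
Let $0<\lambda\le\min_i\lambda_i$ and $p_i=\lambda_i\tau_i/(\lambda\tau)$, so that $p_i\ge1$. The equality in (8) now reads
$$F:=\sum_ip_i\log L_i=\lambda^{-1}\log b+(\text{a polynomial of degree}\le2)\qquad\text{on }\operatorname{supp}\rho.\tag{11}$$

The next lemma is our main tool. It says that a complex zero of any $L_i$ can be detected from the values of $F$ on a fine enough set of real points.

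**Lemma 1.** *Let $L_1,\dots,L_N$ be entire on $\mathbb C^n$ and positive on $\mathbb R^n$, with $L_i(0)=1$. Let $p_i\ge1$ and $F=\sum_ip_i\log L_i$. Suppose that $\prod_iL_i$ has a zero, and let $R$ be the least norm of a zero. Let $M\ge1$ be an integer such that*
$$\sum_ip_i\log|L_i(z)|\le M\qquad\text{for }|z|\le6R.$$
*Let $0<\theta\le\frac19$ and $B=\{x\in\mathbb R^n:|x|\le\theta R\}$. Suppose that $\Omega\subset B$ and that every point of $B$ is within $\theta R/(6000M^2)$ of $\Omega$. Then, for every real polynomial $Q$ of degree at most two,*
$$\sup_\Omega|F-Q|\ge\theta^{54M}.$$

*Proof.* We first find a large Taylor coefficient of $F$. Let $z_0$ be a zero with $|z_0|=R$. List the zeros of the functions $s\mapsto L_i(sz_0)$ in $|s|<2$, with multiplicity and by increasing modulus, as $s_1,\dots,s_J$. Then $|s_1|=1$. Give a zero of the $i$-th function the weight $a_j=p_i$. Jensen's formula on $|s|=6$ yields $\log3\cdot\sum_ja_j\le M$, so $J\le M$.

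The function
$$\sum_ip_i\log|L_i(sz_0)|-\sum_ja_j\log|1-s/s_j|$$
is subharmonic on $\mathbb C$. It is at most $M$ on $|s|=6$, and hence on $|s|\le6$. On $|s|<2$, it is the real part of a holomorphic function vanishing at $0$. Carathéodory's inequality therefore gives
$$\Big|F_k(z_0)+\frac1k\sum_ja_js_j^{-k}\Big|\le2M\,2^{-k}.$$

Apply (5) with $z_j=1/s_j$ and $k_0=15M$. All partial sums of the $a_j$ are at least one, and the factor in (5) decreases with $J$. So some $k\in(15M,16M]$ satisfies $|\sum_ja_js_j^{-k}|\ge(128e)^{-M}\ge2^{-9M}$. For this $k$,
$$|F_k(z_0)|\ge\frac{2^{-9M}}{16M}-M2^{-15M}\ge2^{-14M}.\tag{12}$$

We now bound the same coefficient in terms of $\Delta=\sup_\Omega|F-Q|$. Let $P$ be the Taylor polynomial of $F-Q$ of degree $D=54M$. The function $F$ is holomorphic on $|z|<R$ with $\operatorname{Re}F\le M$. So on $B$,
$$|F-Q-P|\le\frac{2M\theta^{D+1}}{1-\theta}\le M\theta^D.$$
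Since $D^2/(6000M^2)<\frac12$, the Markov–Kellogg inequality gives $\sup_B|P|\le2\sup_\Omega|P|\le2(\Delta+M\theta^D)$.

We have $P_k=F_k$, because $2<k\le D$. Bernstein's inequality and Cauchy's estimate for $s\mapsto P(s\theta z_0/2)$ then give
$$(\theta/2)^k|F_k(z_0)|\le2\cdot3^D(\Delta+M\theta^D).$$
Combining this with (12), and using $2^{31}\le9^{10}$, we obtain
$$\Delta+M\theta^{54M}\ge\theta^{16M}\,2^{-31M}\,9^{-27M}\ge\theta^{53M}.$$
The claim follows, as $\theta^{-M}-M\ge1$. ∎

**Theorem 1 (Rigidity).** *Let $\epsilon>0$, and let $\rho$ be an average of $\mu_1,\dots,\mu_N$. Then every $\mu_i$ is Gaussian in each of the following cases.*

**a.** *$\rho$ is a Gaussian entropic interpolant.*

**b.** *$\rho$ is a non-degenerate Gaussian entropic barycenter.*

**c.** *$\rho$ is a Gaussian Sinkhorn barycenter, possibly degenerate.*

*Proof.* We may assume $\rho=\mathcal N(0,K)$.

**Parts a. and b.** Here $\operatorname{supp}\rho=\mathbb R^n$, and $\log b$ is a polynomial of degree at most two. By (11), so is $F$. Lemma 1 with $\Omega=B$ and $Q=F$ shows that no $L_i$ has a zero. Thus $\psi_i$ is entire, and (10) gives $\operatorname{Re}\psi_i(z)\le\psi_i(\operatorname{Re}z)\le C(1+|z|^2)$. By Carathéodory's inequality, $\psi_i(x)=\frac12x^TT_ix$ for some $T_i\succeq0$. Hence $P^i_x=\mathcal N(T_ix,\tau_iT_i)$, and $\mu_i$ is a translate of $\mathcal N(0,T_iKT_i+\tau_iT_i)$.

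**Part c.** If $K\succ0$, the same argument applies by (4). In general, let $V=\operatorname{supp}\rho$. For $v\perp V$ we have $b_\rho(v)=b_\rho(0)e^{-|v|^2/\epsilon}$, so (10) gives $\psi_i(v)=0$. Hence all $P^i_x$ are concentrated on $V$, and we apply the argument within $V$. ∎

Non-degeneracy is needed in part b. If $a^2\le\tau=\epsilon/2$, then $\tau\log\cosh(ax/\tau)\le x^2/2$. By Proposition 1, $\delta_0$ is then an entropic barycenter of the single input $\frac12(\delta_{-a}+\delta_a)$.

## 4 Nearly Gaussian Interpolants and Barycenters

We need a normal approximation without logarithmic losses. It is proved in Appendix B.

**Lemma 2.** *Let $r>0$, and let $h$ be holomorphic on the ball $|z|<2r$ in $\mathbb C^n$, with $|h(z)|\le|z|^3/(8r)$. Suppose that a probability measure $\nu$ has characteristic function $e^{-|u|^2/2+h(u)}$ for real $|u|<2r$. Then $W_2(\nu,\mathcal N(0,I))\le C_n/r$.*

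We can now state the main theorem.

**Theorem 2 (Stability).** *Fix a Gaussian $G$ on $\mathbb R^n$ with covariance $K\succ0$, and numbers $\lambda,\kappa>0$. There are constants $A,C$, depending only on $n,K,\lambda,\kappa$, with the following property. Let $0<\epsilon\le1$ and $0<\delta<1$. Let $\rho$ be an average of $\mu_1,\dots,\mu_N$ with weights $\lambda_i\ge\lambda$, such that $W_2(\rho,G)\le\delta$. Put*
$$\ell=\log(1/\delta)\ \text{ in types (Int) and (Sin)},\qquad\ell=\delta^{-1/(2n+4)}\ \text{ in type (Ent)},$$
*and assume $\epsilon\ell\ge A$. Then,*

**a.** *Every input satisfies $d_{\mathcal N}(\mu_i)\le C(\epsilon\ell)^{-1/8}$.*

**b.** *Every input with $\operatorname{Cov}(\mu_i)\succeq\kappa I$ satisfies $d_{\mathcal N}(\mu_i)\le C(\epsilon\ell)^{-1/2}$.*

*Proof.* The positive constants $c,C$ depend only on $n,K,\lambda,\kappa$, and we enlarge $A$ finitely many times. Note that $\ell\ge A$, that $1/\epsilon\le\ell$, and that $\tau,\tau_i\in[c\epsilon,\epsilon/2]$.

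**Step 1: the support of $\rho$ and the function $b$.** If a ball $B(x,h)$ misses $\operatorname{supp}\rho$, then $\delta^2\ge(h/2)^2G(B(x,h/2))$. So $\operatorname{supp}\rho$ contains a point within distance one of the mean of $G$, and we take this point as the origin. For $h\le1$ we then have
$$B(x,h)\cap\operatorname{supp}\rho=\emptyset\quad\Longrightarrow\quad\delta^2\ge c\,h^{n+2}e^{-C|x|^2}.\tag{13}$$

In type (Sin), let $\tilde b=b_G$. In type (Int), let $\tilde b$ be $(2\pi\tau)^{n/2}$ times the density of $G$. In both cases $\log\tilde b$ is quadratic and $\tilde b(x)\ge c\,\epsilon^{n/2}e^{-C|x|^2}$, by (4) for the former. We claim that
$$\|b-\tilde b\|_\infty\le C\epsilon^{-1/2}\delta^{1/(n+2)}.\tag{14}$$

In type (Int), $b-\tilde b$ is $C\epsilon^{-1/2}$-Lipschitz. Average it against a $Ch^{-n-1}$-Lipschitz probability density supported in $B(x,h)$. This gives $|b-\tilde b|(x)\le Ch\epsilon^{-1/2}+C\delta h^{-n-1}$, and we take $h=\delta^{1/(n+2)}$.

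In type (Sin), we use the gluing argument of [9]. Let $(X,X')$ follow the entropic plan of $(\rho,\rho)$. Couple $Y\sim G$ optimally to $X'$, independently of $X$ given $X'$. Replacing $X'$ by $Y$ does not increase the KL term, and it increases the transport cost by at most $C\delta$. Hence $\mathrm{OT}^\epsilon(\rho,G)\le\mathrm{OT}^\epsilon(\rho,\rho)+C\delta$. The same holds with $\rho$ and $G$ exchanged, so $S^\epsilon(\rho,G)\le C\delta$. Now (2) gives (14).

By (13) and (14), in types (Int) and (Sin) there is $c_0>0$ such that
$$\operatorname{dist}(x,\operatorname{supp}\rho)\le e^{-c_0\ell}\quad\text{and}\quad|\log b(x)-\log\tilde b(x)|\le e^{-c_0\ell}\qquad\text{for }|x|\le c_0\sqrt\ell.\tag{15}$$
In type (Ent), (13) gives
$$\operatorname{dist}(x,\operatorname{supp}\rho)\le C\ell^{-4}\qquad\text{for }|x|\le1.\tag{16}$$

**Step 2: a priori bounds.** By (15), $-\tau\log b(0)\le C\epsilon\log(2/\epsilon)\le C$. In type (Ent) this is trivial. So (10) yields
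$$0\le\psi_i(x)\le C(1+|x|^2).\tag{17}$$
Let $|v|\le1$ and $s=1+|x|$. Jensen's inequality with exponent $\tau_i/s^2\le1$ gives
$$\int e^{v\cdot y/s}P^i_x(dy)\le\exp\frac{\psi_i(x+sv)-\psi_i(x)}{s^2}\le C,$$
and hence
$$\int|y|^2P^i_x(dy)\le C(1+|x|^2).\tag{18}$$
Taking $x=0$ also shows that $|L_i(\tau_iz)|\le C$ for complex $|z|\le1$. As $L_i(0)=1$, the Schwarz lemma shows that $L_i$ has no zero in $|z|<c\epsilon$.

**Step 3: a large zero-free ball.** Let $w=c_1\sqrt{\epsilon\ell}$. We claim that no $L_i$ vanishes in $|z|<w$, provided that $c_1\le c_0$ is chosen small and then $A$ large. We may assume $w\ge1$.

Suppose that the least norm $R$ of a zero lies in $[c\epsilon,w)$. By (17), for $|z|\le6R$,
$$\sum_ip_i\log|L_i(z)|\le Cw^2/\epsilon=Cc_1^2\ell,$$
with $C$ independent of $c_1$. We apply Lemma 1 with $M=\lceil Cc_1^2\ell\rceil\le\ell$ and $\Omega=B\cap\operatorname{supp}\rho$. We choose $\theta=\frac19$ in types (Int) and (Sin), and $\theta=\min(\frac19,\frac1R)$ in type (Ent).

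In all types, the mesh required by the lemma is $\theta R/(6000M^2)\ge c\ell^{-3}$. If each point of $B$ is within $h\le\theta R$ of $\operatorname{supp}\rho$, then it is within $2h$ of $\Omega$. So (15) and (16) provide the required mesh once $\ell$ is large.

In types (Int) and (Sin), the lemma together with (11) and (15) gives $\lambda^{-1}e^{-c_0\ell}\ge9^{-54M}$. This is false for small $c_1$ and large $\ell$. In type (Ent), $F$ agrees with a quadratic polynomial on $\Omega$, which contradicts the lemma directly. The claim follows.

**Step 4: the kernels are nearly Gaussian.** Fix $i$, and write $\psi=\psi_i$ and $P=P^i$. By Step 3 and (17), $\psi$ is holomorphic on $|z|<w$, with $\operatorname{Re}\psi\le Cw^2$. Carathéodory's and Cauchy's inequalities bound its second derivatives by $C$ and its third derivatives by $C/w$ on $|z|\le w/2$. Put $T=\nabla^2\psi(0)$ and $\Sigma_x=\nabla^2\psi(x)$. For real $|x|\le w/4$,
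$$|\nabla\psi(x)-Tx|\le C|x|^2/w,\qquad\|\Sigma_x-T\|\le C|x|/w.\tag{19}$$

For such $x$, let $\nu_x$ be the law of $(Y-\nabla\psi(x))/\sqrt{\tau_i}$ with $Y\sim P_x$. Expand $\psi(x+i\sqrt{\tau_i}z)$ to second order in $z$. This shows that $\nu_x$ has characteristic function $\exp(-\frac12u^T\Sigma_xu+h(u))$ for $|u|<w/4$, where $h$ is holomorphic and $|h(z)|\le C|z|^3/w$ on $|z|<w/4$.

Let $\sigma\in[0,1]$ and $s\in(0,1]$ satisfy $\Sigma_x+\sigma^2I\succeq s^2I$. Convolve $\nu_x$ with $\mathcal N(0,\sigma^2I)$ and apply the map $(\Sigma_x+\sigma^2I)^{-1/2}$. The resulting measure satisfies the hypothesis of Lemma 2 with $r=cs^3w$. Therefore
$$W_2(\nu_x,\mathcal N(0,\Sigma_x))\le C\sigma+\frac C{s^3w}.\tag{20}$$

Next, let $\Gamma_x=\mathcal N(Tx,\tau_iT)$ and $\chi(x)=\min(|x|^2/w,|x|)$. The function $\chi$ is 2-Lipschitz and $\delta\le1/w$, so
$$\|\chi\|_{L^2(\rho)}\le\|\chi\|_{L^2(G)}+2\delta\le C/w.\tag{21}$$
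For any fixed $c_2\in(0,\frac14]$, (18) gives
$$W_2(P_x,\Gamma_x)\le C(c_2)\,\chi(x)\qquad\text{for }|x|\ge c_2w.\tag{22}$$
The measure $G\Gamma$ is Gaussian with covariance $TKT+\tau_iT$. By convexity of $W_2^2$,
$$d_{\mathcal N}(\mu_i)\le W_2(\rho P,G\Gamma)\le\Big(\int W_2^2(P_x,\Gamma_x)\,d\rho(x)\Big)^{1/2}+C\delta.\tag{23}$$

**Part a.** Take $\sigma=s=w^{-1/4}$ in (20). Using (19) and $\|\Sigma_x^{1/2}-T^{1/2}\|\le\|\Sigma_x-T\|^{1/2}$, we get
$$W_2(P_x,\Gamma_x)\le C\big(\chi(x)+w^{-1/4}+(|x|/w)^{1/2}\big)\qquad\text{for }|x|\le w/4.$$
With (21)–(23), this gives $W_2(\rho P,G\Gamma)\le Cw^{-1/4}$, which is the claim.

**Part b.** Standard deviations in any direction are 1-Lipschitz in $W_2$. So the last bound gives $TKT+\tau_iT\succeq\frac\kappa4I$ for large $A$, and hence $T\succeq cI$. By (19), there is $c_2\in(0,\frac14]$ such that for $|x|\le c_2w$,
$$\Sigma_x\succeq\tfrac c2I\qquad\text{and}\qquad\|\Sigma_x^{1/2}-T^{1/2}\|\le C|x|/w.$$
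For these $x$, we may take $\sigma=0$ and $s$ constant in (20), which gives
$$W_2(P_x,\Gamma_x)\le C\big(\chi(x)+(1+|x|)/w\big).$$
Now (21)–(23) yield $d_{\mathcal N}(\mu_i)\le C/w$. ∎

We do not claim that the exponent $\frac18$ in part a., or the power of $\delta$ in type (Ent), is optimal. The rate in part b. is optimal for types (Int) and (Sin), as we show next.

## 5 Explicit Illustrations

Proposition 1 lets us build exact examples by prescribing the potentials. We work on $\mathbb R$. Adding $\frac a2(x_2^2+\dots+x_n^2)$ to each potential below extends the examples to $\mathbb R^n$, as products with Gaussians.

**Trigonometric potentials.** For $a,\omega>0$ and $\zeta\in\mathbb C$, a Gaussian integral shows that $e^{ax^2/2\tau}|1-\zeta e^{i\omega x}|^2=\int e^{xy/\tau}m(dy)$, where
$$m(dy)=\Big(1+|\zeta|^2-2e^{\tau\omega^2/2a}\operatorname{Re}\big(\zeta e^{i\omega y/a}\big)\Big)\,\mathcal N(0,a\tau)(dy).\tag{24}$$
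This measure is positive when $|\zeta|\le\frac1{16}$ and $a\ge\tau\omega^2$. Moreover, sums of $\tau$-potentials are $\tau$-potentials, as one sees by convolving the measures.

Given $w>0$, write $\Psi_\zeta(x)=\log|1-\zeta e^{ix/w}|^2$. We conclude that
$$\frac a2x^2+\tau\sum_{j=1}^J\Psi_{\zeta_j}\quad\text{is a $\tau$-potential whenever }|\zeta_j|\le\tfrac1{16}\text{ and }a\ge J\tau/w^2.\tag{25}$$

For the first example, we place the $\zeta_j$ evenly on a circle, so that their contributions almost cancel, and give one half of the circle to each input.

**Theorem 3 (Sharpness).** *There are absolute constants $A,c>0$ with the following property. Let $0<\epsilon\le1$ and $\epsilon\log(1/\delta)\ge A$. For each of the types (Int) and (Sin), there are $\mu_1,\mu_2$ with covariances at least $\frac15I$ whose average $\rho$, with weights $(\frac12,\frac12)$, satisfies*
$$W_2(\rho,\mathcal N(0,I))\le\delta,\qquad\text{while}\qquad d_{\mathcal N}(\mu_i)\ge\frac c{\sqrt{\epsilon\log(1/\delta)}}\quad(i=1,2).$$

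*Proof.* Let $M=\lceil\log(1/\delta)\rceil$ and $w^2=4M\epsilon$. For $j=1,\dots,M$, put $\vartheta_j=\frac{(2j-1)\pi}{2M}$ and $\zeta_j=e^{i\vartheta_j}/16$. Define
$$H_1=\sum_j\Psi_{\zeta_j},\qquad H_2=\sum_j\Psi_{\bar\zeta_j}.$$
The numbers $e^{\pm i\vartheta_j}$ are the $2M$-th roots of $-1$, so
$$H_1(x)+H_2(x)=\log\big|1+16^{-2M}e^{2Mix/w}\big|^2.$$

In type (Int), we have $\tau=\epsilon/8$ and $\tau_i=\epsilon/4$. Take
$$a=1-\tau,\qquad\varphi_i=\tfrac a2x^2+\tfrac\epsilon4H_i,\qquad\rho\propto e^{-x^2/2+H_1+H_2}.$$
The $\varphi_i$ are $\tau_i$-potentials by (25). Up to an additive constant, (8) holds with equality everywhere.

In type (Sin), we have $\tau=\epsilon/2$. Let $a\in[\frac34,1]$ solve $1/a-a=\tau$, and take $\varphi_i=\frac a2x^2+2\tau H_i$. These are $\tau$-potentials by (25) with $J=2M$.

Their mean $\varphi=\frac a2x^2+\tau(H_1+H_2)$ is also a $\tau$-potential. Its measure $m$ is given by (24) with $\zeta=-16^{-2M}$ and $\omega=2M/w$. Since $\tau\omega^2/2a\le M$, we have $m=(1+O(e^{-4M}))\,\mathcal N(0,a\tau)$.

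Take $\rho\propto e^{\varphi/\tau}m$. With $P$ the kernel of $\varphi$, the plan $\rho(dx)P_x(dy)\propto e^{xy/\tau}m(dx)m(dy)$ is symmetric. It is therefore the entropic plan of $(\rho,\rho)$. By (7), $\varphi=\frac12x^2+\tau\log b_\rho$ up to a constant, which is again (8).

In both types, set $\mu_i=\rho P^i$, where $P^i$ is the kernel of $\varphi_i$. By Proposition 1, $\rho$ is the average of $\mu_1$ and $\mu_2$. Its density with respect to $\mathcal N(0,1)$ is $1+O(e^{-4M})$, uniformly on $\mathbb R$. So (6) gives $W_2(\rho,\mathcal N(0,1))\le Ce^{-2M}\le\delta$ for large $A$.

It remains to bound $d_{\mathcal N}(\mu_1)$, since $\mu_2$ is the mirror image of $\mu_1$. We have
$$H_1(x)=-2\sum_{k\ge1}\frac{16^{-k}}k\sum_j\cos k\Big(\frac xw+\vartheta_j\Big).$$
It follows that $\frac12\le\varphi_1''\le2$, $|\varphi_1'''|\le C/w$ and $|\varphi_1''''|\le C/w^2$ on $\mathbb R$. In particular, $\mu_1$ has variance at least $\frac15$ and a bounded fourth central moment.

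Furthermore, $\sum_j\sin\vartheta_j=1/\sin\frac\pi{2M}\ge\frac{2M}\pi$ and $\sum_{k\ge2}k^216^{-k}<\frac1{50}$. These give $|H_1'''(0)|\ge M/(30w^3)$, and so $|\varphi_1'''(0)|\ge c/w$.

Let $X\sim\rho$, $u=\varphi_1''(0)$ and $v=\varphi_1'''(0)$. By conditioning on $X$ and expanding $\varphi_1$ at $0$, the third central moment of $\mu_1$ is
$$\begin{aligned}&\mathbb E\big(\varphi_1'(X)-\mathbb E\varphi_1'(X)\big)^3+3\tau_1\operatorname{Cov}\big(\varphi_1'(X),\varphi_1''(X)\big)+\tau_1^2\,\mathbb E\varphi_1'''(X)\\&\qquad=(3u^2+3\tau_1u+\tau_1^2)\,v+O(w^{-2}).\end{aligned}$$
Here we replaced $\rho$ by $\mathcal N(0,1)$, at a cost $O(e^{-4M})=O(w^{-2})$. For large $A$, this moment has modulus at least $c/w$.

Finally, let $\Gamma$ be a Gaussian with $W_2(\mu_1,\Gamma)\le1$, and let $(Y,Z)$ be an optimal coupling of the centered versions of $\mu_1$ and $\Gamma$. Then
$$c/w\le|\mathbb E[Y^3-Z^3]|\le\|Y-Z\|_2\,\|Y^2+YZ+Z^2\|_2\le C\,W_2(\mu_1,\Gamma).$$
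Hence $d_{\mathcal N}(\mu_1)\ge c/w$. ∎

**Infinite populations.** With infinitely many inputs, the zeros can cancel exactly. We borrow the disc-packing device behind Wolff's series [25].

**Theorem 4.** *Let $0<\epsilon\le1$. There are weights $\lambda_j>0$, $j\in\mathbb N$, summing to one, and non-Gaussian measures $\mu_j$ with bounded second moments, whose Sinkhorn barycenter is $\mathcal N(0,I)$. There is also such a population that has $\mathcal N(0,I)$ as an entropic barycenter.*

*Proof.* By Vitali's covering theorem, the punctured disc $0<|\zeta|<\frac1{16}$ is, up to a null set, a disjoint union of open discs. Let these have centers $\zeta_j\ne0$ and radii $r_j$, and put $\lambda_j=(16r_j)^2$.

Take $w=1$. The function $\zeta\mapsto\Psi_\zeta(x)$ is harmonic. The mean value property, on the small discs and on the large one, gives
$$\sum_j\lambda_j\Psi_{\zeta_j}(x)=\Psi_0(x)=0.$$

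Let $\tau=\epsilon/2$ and $\rho=\mathcal N(0,1)$. Take $a=1$ in type (Ent), and let $a>0$ solve $1/a-a=\tau$ in type (Sin). By (25), $\varphi_j=\frac a2x^2+\tau\Psi_{\zeta_j}$ is a $\tau$-potential, and we set $\mu_j=\rho P^j$. Then $\sum_j\lambda_j\varphi_j=\frac a2x^2$. This equals $\frac12x^2+\tau\log b$ up to a constant, by (4) in type (Sin).

The $\Psi_{\zeta_j}$ and their first two derivatives are uniformly bounded. So the $\mu_j$ have bounded second moments, and the sufficiency argument of Proposition 1 can be summed over $j$. Thus $\rho$ is a barycenter, and it is the only one in type (Sin).

No $\mu_j$ is Gaussian. Indeed, entropic plans between Gaussians have quadratic potentials [16, Thm. 2], and $\varphi_j$ is not quadratic. ∎

## References

1. M. Agueh, G. Carlier. Barycenters in the Wasserstein space. *SIAM J. Math. Anal.* 43, 2011.
2. R. N. Bhattacharya, R. Ranga Rao. *Normal Approximation and Asymptotic Expansions*. Wiley, 1976.
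3. S. G. Bobkov. Berry–Esseen bounds and Edgeworth expansions in the central limit theorem for transport distances. *Probab. Theory Related Fields* 170, 2018.
4. S. G. Bobkov, G. P. Chistyakov, F. Götze. Stability of Cramér's characterization of normal laws in information distances. arXiv:1512.03571.
5. L. Brugnerotto, H. Lavenant, S. Zhang. The Bures-Sinkhorn geometry as the entropic regularization of the Bures-Wasserstein geometry. arXiv:2612.34472.
6. H. Cramér. Über eine Eigenschaft der normalen Verteilungsfunktion. *Math. Z.* 41, 1936.
7. M. Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. *NeurIPS*, 2013.
8. S. Di Marino, A. Gerolin. An optimal transport approach for the Schrödinger bridge problem and convergence of Sinkhorn algorithm. *J. Sci. Comput.* 85, 2020.
9. S. Eckstein, M. Nutz. Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm. *SIAM J. Math. Anal.* 54, 2022.
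10. J. Feydy, T. Séjourné, F.-X. Vialard, S. Amari, A. Trouvé, G. Peyré. Interpolating between optimal transport and MMD using Sinkhorn divergences. arXiv:1810.08278.
11. H. Janati, M. Cuturi, A. Gramfort. Debiased Sinkhorn barycenters. arXiv:2006.02575.
12. H. Janati, B. Muzellec, G. Peyré, M. Cuturi. Entropic optimal transport between unbalanced Gaussian measures has a closed form. arXiv:2006.02572.
13. O. D. Kellogg. On bounded polynomials in several variables. *Math. Z.* 27, 1928.
14. C. Léonard. A survey of the Schrödinger problem and some of its connections with optimal transport. *Discrete Contin. Dyn. Syst.* 34, 2014.
15. Yu. V. Linnik, I. V. Ostrovskii. *Decomposition of Random Variables and Vectors*. AMS, 1977.
16. A. Mallasto, A. Gerolin, H. Q. Minh. Entropy-regularized 2-Wasserstein distance between Gaussian measures. arXiv:2006.03416.
17. S. G. Maloshevskii. Sharpness of an estimate of N. A. Sapogov on the stability problem of Cramér's theorem. *Theory Probab. Appl.* 13, 1968.
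18. H. Q. Minh. Entropic regularization of Wasserstein distance between infinite-dimensional Gaussian measures and Gaussian processes. arXiv:2011.07489.
19. H. L. Montgomery. *Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis*. AMS, 1994.
20. M. Nutz. *Introduction to Entropic Optimal Transport*. Lecture notes, Columbia University, 2022.
21. N. A. Sapogov. The stability problem for a theorem of Cramér. *Izv. Akad. Nauk SSSR Ser. Mat.* 15, 1951.
22. V. T. Sós, P. Turán. On some new theorems in the theory of Diophantine approximations. *Acta Math. Acad. Sci. Hungar.* 6, 1955.
23. M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6, 1996.
24. C. Villani. *Optimal Transport: Old and New*. Springer, 2009.
25. J. Wolff. Sur les séries $\sum A_k/(z-\alpha_k)$. *C. R. Acad. Sci. Paris* 173, 1921.

## Appendix A: The optimality condition for barycenters

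First-order conditions such as (9) rest on entropic duality [8, 20], and are known for compactly supported and sub-Gaussian measures [10, 11]. We give a proof that needs only second moments.

Fix $x\in\mathbb R^n$ and put $\rho_s=(1-s)\rho+s\delta_x$. Inserting $(f_\rho,f_\rho)$ in (1) gives
$$\tfrac12\mathrm{OT}^\epsilon(\rho_s,\rho_s)\ge\tfrac12\mathrm{OT}^\epsilon(\rho,\rho)+s\big(f_\rho(x)-\mathbb E_\rho f_\rho\big)-O(s^2).$$
Let $\gamma,f,g$ belong to a pair $(\rho,\nu)$. By minimality of $\rho$, (9) follows once we show that
$$\limsup_{s\downarrow0}\frac{\mathrm{OT}^\epsilon(\rho_s,\nu)-\mathrm{OT}^\epsilon(\rho,\nu)}s\le f(x)-\mathbb E_\rho f.\tag{26}$$

For large $j$, let $D_j=\{y:|y|+|g(y)|\le j\}$ and
$$t_j=-\epsilon\log\int_{D_j}e^{(g(y)-|x-y|^2)/\epsilon}d\nu(y),$$
so that $t_j\downarrow f(x)$. Define a probability density $q$ with respect to $\nu$ by
$$q(y)=\nu(D_j)\,e^{(t_j+g(y)-|x-y|^2)/\epsilon}\ \text{ on }D_j,\qquad q=1\ \text{ elsewhere}.$$
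Let $\rho'$ be $\rho$ conditioned on a bounded set of positive measure on which $f$ is bounded, and set
$$\gamma_s=\gamma+\tfrac s{1-s}\,\rho'\otimes(1-q)\nu.$$

The signed measure $\rho'\otimes(1-q)\nu$ has zero first marginal and a bounded density with respect to $\gamma$. So for small $s$, $\gamma_s$ is a probability measure with first marginal $\rho$, and
$$\begin{aligned}\mathbb E_{\gamma_s}|x'-y|^2+\epsilon D_{\rm KL}(\gamma_s\|\rho\otimes\nu)&=\mathbb E_{\gamma_s}[f(x')+g(y)]+\epsilon D_{\rm KL}(\gamma_s\|\gamma)\\&=\mathrm{OT}^\epsilon(\rho,\nu)+\tfrac s{1-s}\,\mathbb E_\nu[(1-q)g]+O(s^2).\end{aligned}$$

The measure $(1-s)\gamma_s+s\,\delta_x\otimes q\nu$ couples $\rho_s$ and $\nu$. By joint convexity of $D_{\rm KL}$, the left side of (26) is therefore at most
$$\begin{aligned}&-\mathbb E_\rho f+\int\big(|x-y|^2-g+\epsilon\log q\big)\,q\,d\nu\\&\qquad=-\mathbb E_\rho f+\nu(D_j)\big(t_j+\epsilon\log\nu(D_j)\big)+\int_{D_j^c}\big(|x-y|^2-g\big)\,d\nu.\end{aligned}$$
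Letting $j\to\infty$ proves (26), including the case $f(x)=-\infty$. ∎

## Appendix B: Proof of Lemma 2

We combine band-limited smoothing [2] with a comparison to an Edgeworth correction, in the spirit of [3]. Constants depend only on $n$. The measure $\nu$ is centered with identity covariance, so the claim is trivial for $r\le1$. Assume $r>1$.

Fix a symmetric random vector $U$ whose characteristic function $\eta$ is smooth and supported in the unit ball. Let $p$ be the density of $\xi+U/r$, where $\xi\sim\nu$ is independent of $U$. Then $W_2(\nu,p)\le C/r$. The characteristic function $\hat p$ satisfies
$$\hat p(u)-e^{-|u|^2/2}(1+h_3)=\eta(u/r)\,e^{-|u|^2/2}(e^h-1-h_3)+(\eta(u/r)-1)\,e^{-|u|^2/2}(1+h_3).$$

On $|z|<2r$ we have $|h|\le|z|^2/4$ and $|h_3|\le|z|^3/(8r)$. The Schwarz lemma gives $|h-h_3|\le|z|^4/(8r^2)$. Hence, for real $|u|\le r$ and complex $|z-u|\le1$,
$$\big|e^{-z\cdot z/2}\big(e^{h(z)}-1-h_3(z)\big)\big|\le Cr^{-2}e^{-|u|^2/8}.$$
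By Cauchy's estimates, the first term in the decomposition and its derivatives up to order $n+3$ are bounded by $Cr^{-2}e^{-|u|^2/8}$. The same holds for the second term, because $\nabla\eta(0)=0$.

Let $\phi$ be the standard Gaussian density. The function $e^{-|u|^2/2}(1+h_3)$ is the Fourier transform of $\phi\,(1+H)$, where $H$ is a real cubic polynomial with coefficients $O(1/r)$ and $\int\phi H=0$. Plancherel's theorem and the Cauchy–Schwarz inequality now give
$$\int(1+|y|^2)\,|p-\phi\,(1+H)|\,dy\le C/r^2.$$

Let $\tilde p$ be the probability density proportional to $\phi\,(1+H/2)^2$. Then
$$\int|y|^2\,|p-\tilde p|\,dy\le C/r^2,\qquad D_{\rm KL}(\tilde p\|\phi)\le\int(\tilde p/\phi-1)^2\phi\,dy\le C/r^2.$$
The two inequalities in (6) yield $W_2(p,\tilde p)+W_2(\tilde p,\phi)\le C/r$, which completes the proof. ∎
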